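# Generic Rigidity of Dynamic Programming on the Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which control problems have a Bellman operator that keeps quadratic forms quadratic. Dynamics, costs and constraints may be nonlinear and nonsmooth. The answer depends on the noise rank $r$, which bounds the dimension of the span of the successors in $\mathbb R^n$ of each state-action pair. Assume that the derivative of the operator at one weight is that of a generic linear closed loop with $r$ terms. For $r<n$ and $(n,r)\ne(4,3)$, we prove that an operator sending all positive definite forms to quadratic forms is the Riccati operator of a linear quadratic problem with multiplicative noise. In the same range, this conclusion holds on every open convex set of weights exactly when $r(r-1)/2<n$. For $r=n$, it fails even on the whole cone. For deterministic problems on the whole cone, we give a complete classification without genericity.

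## I. Introduction

Dynamic programming for the linear quadratic regulator (LQR) is a matrix recursion because its Bellman operator preserves quadratic forms. Lee [1] analyzes this recursion directly on the semidefinite cone. His main error bounds barely use the Riccati formula. They follow from monotonicity and from a lemma of [2]: one gain minimizes the one-step cost in the matrix order. This suggests looking for other problems with these two properties. Is there any dynamic programming on the semidefinite cone besides the Riccati recursion?

We show that the answer is governed by the noise. With noise of full rank, every monotone concave matrix map is a Bellman operator. If the successors of each state-action pair miss even one direction, then a generic linear closed loop at one weight forces the Riccati recursion on the whole cone (Theorem 1). The single case $(n,r)=(4,3)$ is left open. On small sets of weights there is a second exact threshold, $r(r-1)/2=n$. From that point on, pure minimization problems can reproduce the Riccati formula of a zero-sum game (Theorem 2). Without noise, every operator on the cone is Riccati or factors through one scalar (Theorem 3). This yields a converse to the lemma of [2].

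The closest control results go in the other direction. Barratt and Boyd [3] prove that extended quadratic functions are preserved under random affine dynamics. Wu et al. [4] use LQR as an example of Bellman completeness. Pates and Rantzer [5] give a least-element criterion for exact dynamic programming on a given cone, but do not classify the resulting operators.

The closest rigidity results are Bertram's Liouville theorem for Jordan algebras [6] and the description of local order isomorphisms by Mori and Šemrl [7]. Both produce linear fractional maps, and correspond to the case $r=1$ with invertible derivative. Our maps need not be injective or smooth, and for $r>1$ their derivatives need not preserve rank one. We borrow the method of prolongation from differential geometry [8], and the link between regularity and the absence of rank-one directions from differential inclusions [9].

**Notation.** $\mathbb S^n$, $\mathbb S^n_+$ and $\mathbb S^n_{++}$ are the symmetric, positive semidefinite and positive definite matrices. Monotonicity and concavity of matrix maps refer to $\preceq$. The trace inner product is $\langle\cdot,\cdot\rangle$, and $*$ denotes the adjoint. *Generic* means outside a proper algebraic subset. We put $s=r(r-1)/2$ and $\mathbb M=\mathbb R^{n\times r}$. A matrix $H\in\mathbb S^n$ acts on $\mathbb M$ by left multiplication.

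## II. Problem Formulation and Preliminaries

Consider the system
$$x(k+1)=f(x(k),u(k),w(k))\in\mathbb R^n,\qquad u(k)\in U(x(k))\neq\emptyset,$$
with noise $w(k)$, real stage cost $\ell(x,u)$ and discount factor $\gamma\in(0,1]$. Suppose that $S(x,u)=\gamma\,\mathbb E[ff^T]$ is finite. One Bellman step applied to the terminal cost $y^TPy$ gives
$$t_x(P)=\inf_{u\in U(x)}\{\ell(x,u)+\langle P,S(x,u)\rangle\}.$$
Q-value iteration is included by taking the state-input pair as the state and the next input as the action.

**Assumption 1.** Throughout, $\Omega\subseteq\mathbb S^n$ is nonempty, open and convex, and:

- there is a map $\mathcal T:\Omega\to\mathbb S^n$ with $t_x(P)=x^T\mathcal T(P)x$ for all $x\in\mathbb R^n$ and $P\in\Omega$;
- $\operatorname{rank}S(x,u)\le r$ for all $x$ and $u$.

Deterministic problems have $r=1$. The rank bound also holds for noise with $r$ outcomes, and for $f=f_0(x,u)+\sum_{i=1}^{r-1}w_if_i(x,u)$.

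We call $\mathcal T$ a *Riccati operator with $r$ terms* if
$$x^T\mathcal T(P)x=\min_{u\in\mathbb R^m}\Big\{\begin{bmatrix}x\\u\end{bmatrix}^T\Lambda\begin{bmatrix}x\\u\end{bmatrix}+\sum_{i=1}^r(A_ix+B_iu)^TP(A_ix+B_iu)\Big\}\tag{1}$$
for some $m\ge0$ and symmetric $\Lambda$, with the expression strictly convex in $u$ for all $P\in\Omega$. This is the Bellman operator of the system $x^+=\sum_iw_i(A_ix+B_iu)$ with $\mathbb E[ww^T]=I$.

**Problem 1.** When does Assumption 1 imply (1)?

The first lemma collects what follows from concavity. Part (b) is the equality case of the two-sided bound in [1, Theorem 2].

**Lemma 1.**

(a) $\mathcal T$ is monotone and concave. Each $t_x$ has at each $P\in\Omega$ a supergradient $S\succeq0$ of rank at most $r$. Conversely, every map with this supergradient property arises from a problem satisfying Assumption 1.

(b) If $S$ is a supergradient of $t_x$ at $P$, $Sv=0$ and $P'=P+vv^T\in\Omega$, then $t_x(P')=t_x(P)$, and $S$ is a supergradient at $P'$.

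*Proof.* (a) The function $t_x$ is an infimum of nondecreasing affine functions. Along a minimizing sequence $u_j$, the traces of $S(x,u_j)$ are bounded, because $t_x(P-\varepsilon I)$ is finite for small $\varepsilon>0$. Any limit point is a supergradient as required. For the converse, use the supporting affine functions as actions, and realize each slope with $r$ equally likely successors.

(b) We have $t_x(P)\le t_x(P')\le t_x(P)+v^TSv=t_x(P)$. Hence the same affine function supports $t_x$ at both points. ∎

By standard convex analysis, $\mathcal T$ is locally Lipschitz, and the supergradients are locally bounded with closed graph in $(x,P)$. Thus $D\mathcal T$ exists almost everywhere and is continuous on the set where it exists. It takes values in
$$\mathcal X=\{L:\mathbb S^n\to\mathbb S^n\text{ linear}:\ \operatorname{rank}L^*(xx^T)\le r\text{ for all }x\}.$$

Identify a tuple $\mathcal A=(A_1,\dots,A_r)$ with the map $\mathcal Ax=[A_1x\ \cdots\ A_rx]\in\mathbb M$, and put
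$$L_{\mathcal A}(H)=\mathcal A^*H\mathcal A=\sum_iA_i^THA_i.$$
If $D\mathcal T(P_0)=L_{\mathcal A}$, then optimal actions for the weight $P_0$ have $S(x,u)=\sum_iA_ixx^TA_i^T$, as in a linear closed loop.

To make genericity explicit, let
$$X_i=\{x\in\mathbb C^n:\operatorname{rank}\mathcal Ax\le r-i\}.$$
Call $v\in\mathbb R^n$ *good for $\mathcal A$* if the real map $x\mapsto(\mathcal Ax)^Tv$ is onto $\mathbb R^r$ and its kernel contains an $x$ with $\operatorname{rank}\mathcal Ax=r$.

**Definition 1.** The tuple $\mathcal A$ is *regular* if:

- (R1) $\operatorname{codim}X_1\ge2$ and $\operatorname{codim}X_2\ge2+\min\{3,s\}$, where the empty set has infinite codimension;
- (R2) some vector is good for $\mathcal A$.

For $r=1$, regularity means $\operatorname{rank}A_1\ge2$. Indeed, for (R2) one takes $A_1x\neq0$ and a nonzero $v\perp A_1x$ in the range of $A_1$.

**Lemma 2 (Genericity).**

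(a) Let a matrix $K(\theta)$ and a tuple $\mathcal A(\theta)$ depend rationally on $\theta\in\mathbb R^N$. Consider the property that $K(\theta)$ is onto and annihilates some $x$ with $\operatorname{rank}\mathcal A(\theta)x=r$. This property is open, and it is generic if it holds once.

(b) Condition (R1) is open. If $r<n$ and $(n,r)\ne(4,3)$, then a generic $\mathcal A$ is regular.

*Proof.* (a) Project a witness $x$ orthogonally onto $\ker K(\theta)$. The projection is rational in $\theta$ wherever $K(\theta)$ is onto, and both rank conditions are given by nonvanishing minors.

(b) Matrices of rank at most $r-i$ have codimension $i(n-r+i)$ in $\mathbb C^{n\times r}$. For $x\ne0$, the map $\mathcal A\mapsto\mathcal Ax$ is onto. The fiber dimension theorem therefore gives
$$\operatorname{codim}X_i\ge\min\{n,\ i(n-r+i)\}$$
for generic $\mathcal A$. This implies (R1) in the stated range. Openness follows from upper semicontinuity of the dimension of the projectivized $X_i$.

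For (R2), apply (a) to the example $x=v=e_n$, $A_i=e_ie_n^T+e_ne_i^T$. ∎

## III. Rigidity on the Semidefinite Cone

The argument rests on the following algebraic fact, proved in Appendix I.

**Lemma 3.** Let $\mathcal A$ satisfy (R1), and let $1\le j\le3$. Let $q(x,H)$ be a real polynomial, homogeneous of degree $d$ in $x$ and of degree $j$ in $H\in\mathbb S^n$. Suppose that for each real $x\notin X_1$, it depends on $H$ only through $H\mathcal Ax$. Then
$$q(x,H)=g(x,H\mathcal Ax)$$
for a real polynomial $g(x,Z)$, homogeneous of degree $d-j$ in $x$ and of degree $j$ in $Z\in\mathbb M$. In particular, $q=0$ if $d<j$. If $d=j$, then $g$ is unique.

We will apply this to derivatives of $\mathcal T$. The next lemma, proved in Appendix II, shows that they exist.

**Lemma 4 (Smoothness).** Let $\mathcal A$ satisfy (R1).

(a) There is a smooth map $\sigma$ near $L_{\mathcal A}$ such that $\sigma(L_{\mathcal A})=\mathcal A$ and $L=L_{\sigma(L)}$ for all nearby $L\in\mathcal X$.

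(b) If $D\mathcal T(P_0)=L_{\mathcal A}$, then $\mathcal T$ is $C^\infty$ near $P_0$.

These two lemmas determine $\mathcal T$ locally.

**Proposition 1 (Local formula).** Suppose that $D\mathcal T(P_0)=L_{\mathcal A}$ and (R1) holds. There is a self-adjoint operator $G$ on $\mathbb M$ such that $\mathcal T$ coincides near $P_0$ with
$$\mathcal R(P_0+H)=\mathcal T(P_0)+\mathcal A^*H(I+GH)^{-1}\mathcal A.\tag{2}$$

*Proof.* For $P$ near $P_0$, put $Y=\sigma(D\mathcal T(P))x$. The tuple $\sigma(D\mathcal T(P))$ satisfies (R1), and $Dt_x[H']=\langle Y,H'Y\rangle$. Let a dot denote differentiation with respect to $P$ in the direction $H$. Then
$$D^2t_x[H,H']=2\langle\dot Y,H'Y\rangle.\tag{3}$$
This vanishes when $H'Y=0$. By Lemma 3 with $d=j=2$, there is a unique self-adjoint $\hat G=\hat G(P)$, independent of $x$, with
$$D^2t_x[H,H']=-2\langle\hat GHY,H'Y\rangle.\tag{4}$$

Suppose that $Y$ has rank $r$. By (3) and (4), the matrix $N=\dot Y+\hat GHY$ satisfies $NY^T+YN^T=0$. Hence its columns lie in the range of $Y$. If $H'Y=0$, then $H'N=0$, and differentiating (3) gives
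$$D^3t_x[H,H,H']=2\langle\dot Y,H'\dot Y\rangle=2\langle\hat GHY,H'\hat GHY\rangle.$$
It follows that the cubic
$$D^3t_x[H,H,H]-6\langle\hat GHY,H\hat GHY\rangle$$
has zero derivative in every such direction $H'$. It therefore depends only on $HY$. Since it is quadratic in $x$, it vanishes by Lemma 3.

The operator $\hat G$ solves the injective linear system (4). Its least-squares formula is a smooth function of $(D\mathcal T,D^2\mathcal T)$. We have thus obtained an equation
$$D^3\mathcal T=\mathcal F(D\mathcal T,D^2\mathcal T)$$
with $\mathcal F$ smooth. The derivation applies to every smooth map whose derivative lies in $\mathcal X$ near $L_{\mathcal A}$.

Take $G=\hat G(P_0)$. The map $\mathcal R$ has derivative $L_{(I+GH)^{-1}\mathcal A}$, so it solves the same equation. It agrees with $\mathcal T$ to second order at $P_0$. Uniqueness for ordinary differential equations along rays from $P_0$ completes the proof. ∎

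A concave map could still switch to another formula across a kink. Lemma 1(b) rules this out, as shown in Appendix III.

**Proposition 2 (Continuation).** If $\mathcal A$ in Proposition 1 is regular, then $\Omega$ has a dense, connected, open subset $W\ni P_0$ on which $I+G(P-P_0)$ is invertible and $\mathcal T=\mathcal R$.

It remains to determine the sign of $G$. The next theorem covers $\mathbb S^n_{++}$ and the interior of the cone $\{P\succeq P^*\}$ used in [1].

**Theorem 1 (Rigidity).** Suppose that Assumption 1 holds and $\Omega+\mathbb S^n_+\subseteq\Omega$. If $D\mathcal T(P_0)=L_{\mathcal A}$ for one $P_0\in\Omega$ and a regular $\mathcal A$, then $\mathcal T$ is a Riccati operator with $r$ terms on all of $\Omega$. In particular, this holds for generic $\mathcal A$ when $r<n$ and $(n,r)\neq(4,3)$. If moreover $\Omega=\mathbb S^n_{++}$ and $\ell\ge0$, then $\Lambda\succeq0$.

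*Proof.* Write $G=\mathcal BE\mathcal B^*$, with $\mathcal B:\mathbb R^m\to\mathbb M$ injective and $E$ diagonal with entries $\pm1$. Put $H=P-P_0$. The matrix $E+\mathcal B^*H\mathcal B$ is invertible exactly when $I+GH$ is, so its inertia is constant on $W$. It is positive definite near $P_0+\tau I$ for large $\tau$, and it equals $E$ at $P_0$. Since $W$ is dense, $E=I$.

By density, $I+\mathcal B^*H\mathcal B\succeq0$ throughout $\Omega$. The inequality is strict because $\Omega$ is open and $\mathcal B$ is injective. Thus $\mathcal T=\mathcal R$ on $\Omega$, and completing the square gives
$$t_x(P)=\min_u\{x^T\mathcal T(P_0)x+u^Tu+\langle\mathcal Ax+\mathcal Bu,H(\mathcal Ax+\mathcal Bu)\rangle\}.\tag{5}$$
This has the form (1). Under the last hypothesis, the expression minimized in (1) is nonnegative for all $P\succ0$. Letting $P\to0$ gives $\Lambda\succeq0$. ∎

The restriction $r<n$ is sharp.

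**Proposition 3 (Full-rank noise).** For $r=n$, every monotone concave map $\Omega\to\mathbb S^n$ arises under Assumption 1. For every $\mathcal A\ne0$ and $P_0\succ0$, some such map on $\mathbb S^n_{++}$ has derivative $L_{\mathcal A}$ at $P_0$ and is not rational.

*Proof.* The first claim is the converse in Lemma 1(a). For the second, take
$$\mathcal T(P)=2L_{\mathcal A}\big(P_0^{1/2}(P_0^{-1/2}PP_0^{-1/2})^{1/2}P_0^{1/2}\big).$$
The matrix square root is monotone and concave [10]. We have $D\mathcal T(P_0)=L_{\mathcal A}$ and $\mathcal T(\tau P_0)=2\sqrt\tau\,L_{\mathcal A}(P_0)$. ∎

## IV. Rigidity on Bounded Sets

Theorem 1 used arbitrarily large weights to obtain $G\succeq0$. On a small domain only concavity is available, and the following theorem says when it suffices.

**Theorem 2 (Second threshold).** Let $r<n$, $(n,r)\ne(4,3)$, and let $\mathcal A$ be generic.

(a) If $r(r-1)/2<n$, then Assumption 1 and $D\mathcal T(P_0)=L_{\mathcal A}$ imply that $\mathcal T$ is a Riccati operator with $r$ terms, for every open convex $\Omega$.

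(b) If $r(r-1)/2\ge n$, then for every $P_0$ there is a problem satisfying Assumption 1 on a ball around $P_0$, with $D\mathcal T(P_0)=L_{\mathcal A}$, whose operator is not Riccati with any number of terms.

*Proof.* Consider the skew-symmetric $r\times r$ matrix
$$\alpha(x,Z)=(\mathcal Ax)^TZ-Z^T(\mathcal Ax).$$
It vanishes when $Z=H\mathcal Ax$ with $H$ symmetric. Conversely, suppose that $\alpha(x,Z)=0$ and that $Y=\mathcal Ax$ has a left inverse $Y^+$. Then $Z=HY$ for the symmetric matrix
$$H=ZY^++(ZY^+)^T-(Y^+)^TY^TZY^+.\tag{6}$$
Let $\theta_1,\dots,\theta_s$ be a basis of the skew-symmetric matrices, and let $Z_0=r^{-1/2}[I_r\ \ 0]^T$.

(a) For the tuple $\mathcal Ax=Z_0(x_nI+\sum_{a\le s}x_a\theta_a)$, the map $\alpha(\cdot,Z_0)$ is onto and annihilates $e_n$, and $\mathcal Ae_n$ has rank $r$. By Lemma 2(a) and (6), the matrices $H\mathcal Ax$ are therefore dense in $\mathbb M$ for generic $\mathcal A$. Concavity and (4) give $G\succeq0$. The second paragraph of the proof of Theorem 1 now applies.

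(b) The map $\alpha(\cdot,Z_0)$ is injective for $\mathcal Ax=Z_0\sum_{a\le n}x_a\theta_a$, and hence for generic $\mathcal A$. The closed cone
$$\mathcal Z=\{Z:\alpha(x,Z)=0\text{ for some real unit vector }x\}$$
then misses $\pm Z_0$. For small $\varepsilon>0$, the form
$$\langle Z,GZ\rangle=\langle Z,Z\rangle-(1+\varepsilon)\langle Z_0,Z\rangle^2$$
is positive on $\mathcal Z\setminus\{0\}$ and negative at $Z_0$.

Define $\mathcal R$ by (2), with any constant term. Its first two derivatives at $P_0+H$ have the same form as at $P_0$, with $(I+GH)^{-1}\mathcal A$ and $(I+GH)^{-1}G$ in place of $\mathcal A$ and $G$. By compactness, positivity on the corresponding cone persists for small $H$. Hence $\mathcal R$ is concave on a ball, and Lemma 1(a) realizes it with noise rank $r$.

Suppose that $\mathcal R$ were Riccati with $r'$ terms. Completing the square at $P_0$ would express it in the form (2) with a tuple $\mathcal A'$ and an operator $G'\succeq0$. Equality of first derivatives shows that $\mathcal A'x$ and $\mathcal Ax$ have the same range for real $x$. Thus $\operatorname{rank}[\mathcal Ax\ \ \mathcal A'x]\le r$ for all complex $x$, and $\mathcal A'x=(\mathcal Ax)O(x)$ with $O$ holomorphic off $X_1$.

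Since $\operatorname{codim}X_1\ge2$, the function $O$ extends to $\mathbb C^n$. It is homogeneous of degree zero, so it is a real constant. Equality of second derivatives and the uniqueness in Lemma 3 now give $\langle Z,GZ\rangle=\langle ZO,G'(ZO)\rangle\ge0$ for all $Z$. This fails at $Z_0$. ∎

## V. Deterministic Problems

For $r=1$, the hypothesis on the derivative can be removed.

**Theorem 3 (Classification).** A map $\mathcal T:\mathbb S^n_{++}\to\mathbb S^n$ arises from a deterministic problem if and only if at least one of the following holds:

1. $\mathcal T$ is a Riccati operator with one term.
2. $\mathcal T=\Phi\circ\phi$, where $\phi(P)=\inf_y\{c(y)+y^TPy\}$ is finite on $\mathbb S^n_{++}$ for some $c:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, and $\Phi$ is a nondecreasing concave $\mathbb S^n$-valued function on the range of $\phi$.

*Proof.* Case 1 is clearly sufficient. In case 2, write $x^T\Phi(\tau)x$ as the infimum of its supporting lines $b+a\tau$ with $a\ge0$. Use the triples $(a,b,y)$ with $c(y)<\infty$ as actions, with cost $b+ac(y)$ and successor $\sqrt{a/\gamma}\,y$.

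For necessity, let $L=D\mathcal T(P)$ and $\Sigma(x)=L^*(xx^T)$. We use a standard rank-one preserver argument. Suppose that $\Sigma(x_i)=y_iy_i^T$ with $y_1,y_2$ independent. For $x$ near $x_2$, write $\Sigma(x)=yy^T$ and
$$\Sigma(x_1+\tau x)=y_1y_1^T+\tau C(x)+\tau^2yy^T,$$
where $C$ is linear. Positivity gives $|v^TC(x)v|\le2|v^Ty_1||v^Ty|$ for all $v$, so $C(x)=a(y_1y^T+yy_1^T)$. The rank bound forces $a=\pm1$, and we absorb the sign into $y$. Then $y$ is a linear function $A_1x$. By polynomial identity, $L=L_{A_1}$ with $\operatorname{rank}A_1\ge2$, and Theorem 1 gives case 1.

Otherwise every derivative has the form $H\mapsto(v^THv)M$ with $M\succeq0$. We claim that every one-sided directional derivative $\mathcal T'(P;H)$ is positive or negative semidefinite. Choose differentiability points $P_j=P+\tau_jH_j$ with $\tau_j\downarrow0$, $H_j\to H$ and $D\mathcal T(P_j)\to L$. Concavity gives
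$$D\mathcal T(P_j)[H_j]\preceq\frac{\mathcal T(P_j)-\mathcal T(P)}{\tau_j}\preceq L(H_j).$$
Thus $\mathcal T'(P;H)=L(H)$, which proves the claim. Consequently, $\mathcal T$ is constant on each rectifiable arc on which $\psi=\operatorname{tr}\mathcal T$ is constant.

Next let $\psi(P)=\psi(P')=a$. We show that $\mathcal T(P)=\mathcal T(P')$. Choose $\varepsilon I\prec P,P'$ with $\varepsilon>0$. Monotonicity settles the cases where $P,P'$ are comparable or $\psi(\varepsilon I)=a$. In the remaining case, intersect the convex set $\{\psi\ge a\}$ with the triangle with vertices $\varepsilon I,P,P'$. The part of its boundary visible from $\varepsilon I$ is a rectifiable arc on which $\psi=a$. Its endpoints lie below $P$ and $P'$, respectively, so monotonicity again gives equality. Hence $\mathcal T$ is a function of $\psi$. This function is nondecreasing, because $\psi$ takes all its values on multiples of $I$.

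Debreu's theorem [11] states that if a total preorder on a convex set is represented by a continuous concave function, then it has such a representation $\phi$ of which every other one is a concave function. Apply it to the preorder given by $\psi$, which is also represented by each $t_x+\varepsilon\psi$. Letting $\varepsilon\to0$ gives $\mathcal T=\Phi\circ\phi$ with $\Phi$ nondecreasing and concave.

Finally, $\operatorname{tr}\Phi$ is concave and strictly increasing. So almost everywhere $\nabla\phi$ is zero or a positive multiple of $\nabla\psi$, and it has the form $yy^T$. The infimum of the corresponding tangent planes is the required formula for $\phi$. ∎

We now return to the setting of [1]. For a plant $(A,B)$ and a gain $F$, the augmented matrix is
$$A(F)=\begin{bmatrix}I\\F\end{bmatrix}[A\ \ B].$$
The lemma of [2] says that the matrices $A(F)^TPA(F)$ have a least element. We can determine all constraints on $F$ that keep this property.

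**Corollary 1.** Suppose that the plant has at least two states and $[A\ \ B]$ has full row rank. Let $\mathcal K$ be a nonempty set of gains. The set $\{A(F)^TPA(F):F\in\mathcal K\}$ has a least element for every $P\succ0$ if and only if
$$\mathcal K=\{F_0+N:\operatorname{range}N\subseteq\mathcal U\}\tag{7}$$
for some gain $F_0$ and some subspace $\mathcal U$ of inputs.

*Proof.* Sufficiency follows by completing the square. Conversely, let $\mathcal T(P)$ be the least element, attained at $F_P$. This is a deterministic Bellman operator on the augmented state $z$. At a differentiability point $P_0$, its derivative is $L_{\mathcal A}$ with $\mathcal A=A(F_0)$ and $F_0=F_{P_0}$. Since $\operatorname{rank}\mathcal A\ge2$, Theorem 1 gives (5).

Let $u_P(z)$ be the minimizer in (5). Comparing derivatives gives $\mathcal Az+\mathcal Bu_P(z)=\pm A(F_P)z$. The sign is independent of $z$ by linearity, and it is positive by continuity of the upper block in $P$.

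To first order in $H$, we have $u_P(z)=-\mathcal B^*H\mathcal Az$. Hence the pairs $(z,u_P(z))$ fill a set with nonempty interior. On these pairs the upper block of $\mathcal Bu$ vanishes, and so does the stage cost in (1). Therefore $\operatorname{range}\mathcal B=\{0\}\times\mathcal U$ and $\Lambda=0$. Thus $\mathcal T(P)$ is also the least element over the right side of (7).

For the weight $|x|^2+|u-Fx|^2$, the unique minimizer among all gains is $F$. So $F$ belongs to one side of (7) exactly when it belongs to the other. ∎

## VI. Example

Take $\gamma=1$. The system $x^+=u\ne0$ with cost $|x|^4/(4|u|^2)$ has
$$\mathcal T(P)=\sqrt{\lambda_{\min}(P)}\,I.$$
This illustrates case 2 of Theorem 3. For $n\ge2$, it also shows that Assumption 1 alone does not give differentiability.

Next, let the successor be $\sqrt2\,x$ or $\sqrt2\,ue_1$ with equal probability, where $u>0$, and let the cost be $x_1^4/(4u^2)$. Then $r=2$ and
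$$\mathcal T(P)=P+\sqrt{e_1^TPe_1}\,e_1e_1^T.$$
Every derivative is of the form $L_{\mathcal A}$, with $A_1=I$ and $A_2$ a multiple of $e_1e_1^T$, but $\mathcal T$ is not rational. Here $X_1$ contains the hyperplane $x_1=0$. Regularity therefore cannot be dropped from Theorem 1.

Finally, all three regimes occur for $n=5$ and generic $\mathcal A$:

| Noise rank | Riccati form forced on the cone | Riccati form forced on every ball |
|---|---|---|
| $r\le3$ | yes | yes |
| $r=4$ | yes | no |
| $r=5$ | no | no |

## Conclusion

Given a generic linear closed loop at one weight, dynamic programming on the whole semidefinite cone must be a Riccati recursion when the noise rank is below the dimension, apart from the undecided case $(n,r)=(4,3)$. It need not be one when the rank is full. We also found the corresponding threshold for arbitrary convex domains, and classified all deterministic operators on the cone. For $2\le r<n$, operators with no regular derivative remain to be classified.

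## Appendix I: Proof of Lemma 3

We use two standard facts [12]:

- Sections of an algebraic vector bundle on a smooth variety extend across closed subsets of codimension at least two.
- If $X\subset\mathbb C^n$ is algebraic of codimension $c\ge2$, then $H^0(\mathbb C^n\setminus X,\mathcal O)=\mathbb C[x]$, and $H^i(\mathbb C^n\setminus X,\mathcal O)=0$ for $1\le i\le c-2$.

Put $Y=\mathcal Ax$ and $\Pi_x=I-Y(Y^TY)^{-1}Y^T$. The hypothesis is the rational identity
$$q(x,H+\Pi_xH'\Pi_x)=q(x,H).$$
It therefore holds over $\mathbb C$. By continuity, $q(x,H)$ depends only on $HY$ for every complex $x\notin X_1$.

Consider the $s$ entries above the diagonal of $\alpha(x,Z)=Y^TZ-Z^TY$ as linear forms in $Z$. They are dependent exactly when $Y\theta=0$ for a nonzero skew-symmetric $\theta$. Such a $\theta$ has rank at least two. The forms are therefore independent on all of $V=\mathbb C^n\setminus X_2$, including the points of $X_1\setminus X_2$. Their common kernels form a vector bundle on $V$. Let $\mathcal E$ be the bundle of forms of degree $j$ on its fibers.

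By (6), the rule $HY\mapsto q(x,H)$ defines an algebraic section of $\mathcal E$ off $X_1$. Since $\operatorname{codim}X_1\ge2$, this section extends to $V$.

Let $k=\min\{j,s\}$. The degree-$j$ part of the Koszul complex of the $s$ independent forms is an exact sequence on $V$:
$$0\to\mathcal E_k\to\dots\to\mathcal E_1\to\mathcal E_0\to\mathcal E\to0,\qquad\mathcal E_i=\mathcal O\otimes{\textstyle\bigwedge^i}\mathbb C^s\otimes\mathbb C[Z]_{j-i}.$$
By (R1), these trivial bundles have no cohomology in degrees $1,\dots,k$. Let $\mathcal I_i$ be the image of $\mathcal E_i$ in $\mathcal E_{i-1}$, taken to be zero for $i>k$. For $k\ge1$, the long exact sequences give injections
$$H^1(\mathcal I_1)\hookrightarrow H^2(\mathcal I_2)\hookrightarrow\dots\hookrightarrow H^k(\mathcal I_k)=H^k(\mathcal E_k)=0.$$
In the same way, $H^1(\mathcal I_2)=0$. Hence
$$H^0(\mathcal E_1)\to H^0(\mathcal E_0)\to H^0(\mathcal E)\to0$$
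is exact. For $k=0$ this is immediate.

Our section thus lifts to a polynomial $g(x,Z)$. Taking the real parts of its coefficients, and its component of degree $d-j$ in $x$, proves existence.

If $g$ is independent of $x$ and represents zero, then exactness makes it a polynomial combination of the entries of $\alpha(x,Z)$. Setting $x=0$ gives $g=0$. ∎

## Appendix II: Proof of Lemma 4

(a) Fix a real $x\notin X_1$. For $L$ near $L_{\mathcal A}$, the condition $\operatorname{rank}L^*(xx^T)\le r$ says that a Schur complement vanishes. The differential of this complement at $L_{\mathcal A}$ sends $\dot L$ to the compression of $\dot L^*(xx^T)$ to $\ker(\mathcal Ax)^T$.

As $x$ varies, select finitely many of these scalar equations whose differentials form a basis for the span of all the differentials. They define a manifold $\mathcal M$ that contains $\mathcal X$ near $L_{\mathcal A}$. Its tangent space there consists of those $\dot L$ for which $x^T\dot L(H)x=0$ whenever $x\notin X_1$ and $H\mathcal Ax=0$.

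By Lemma 3 with $d=2$ and $j=1$, every such $\dot L$ satisfies
$$x^T\dot L(H)x=2\langle\dot{\mathcal A}x,H\mathcal Ax\rangle$$
for some tuple $\dot{\mathcal A}$. Thus $\mathcal A'\mapsto L_{\mathcal A'}$ is a submersion into $\mathcal M$ at $\mathcal A$. Take for $\sigma$ a local section, extended smoothly off $\mathcal M$.

(b) The tangent space contains no rank-one map $H\mapsto\langle\nu,H\rangle M$. Indeed, if such a map is tangent and $M\ne0$, then by continuity $q(x,H)=\langle\nu,H\rangle$ satisfies the hypothesis of Lemma 3 with $d=0$. So $\nu=0$.

Let $\Pi$ be the orthogonal projection onto the normal space at $L_{\mathcal A}$. We have shown that $M\mapsto\Pi(M\otimes\nu)$ is injective for each $\nu\ne0$. Fix a finite $p>\dim\mathbb S^n$. The Mikhlin multiplier theorem then gives
$$\|Dz\|_{L^p}\le C\|\Pi Dz\|_{L^p}\tag{8}$$
for compactly supported Lipschitz maps $z:\mathbb S^n\to\mathbb S^n$.

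Near $L_{\mathcal A}$, the manifold $\mathcal M$ has an equation $\Pi L=\eta(L)$, with $\eta$ smooth and $D\eta(L_{\mathcal A})=0$. The difference quotients $z_h=(\mathcal T(\cdot+hH)-\mathcal T)/h$ are uniformly bounded near $P_0$. Almost everywhere, they satisfy
$$(\Pi-N_h)Dz_h=0,\tag{9}$$
where $N_h(P)$ is the average of $D\eta$ on the segment from $D\mathcal T(P)$ to $D\mathcal T(P+hH)$.

Since $D\mathcal T$ is continuous at $P_0$ on its domain, $N_h$ is uniformly as small as we wish on a small ball, for small $h$. For a cutoff $\chi$ supported in this ball,
$$\Pi D(\chi z_h)=N_hD(\chi z_h)+(\Pi-N_h)(z_h\otimes D\chi).$$
Apply (8) and absorb the first term. This bounds $D(\chi z_h)$ in $L^p$ uniformly in $h$. Hence $\mathcal T\in W^{2,p}\subset C^{1,\beta}$ locally, for some $\beta\in(0,1)$.

Taking the divergence of (9) gives a system satisfying the Legendre–Hadamard condition. For such systems with $C^{k,\beta}$ coefficients, the Schauder estimates bound the interior $C^{k+1,\beta}$ norm of a weak solution by its $W^{1,2}$ norm [13]. If $\mathcal T\in C^{k+1,\beta}$, then the $N_h$ are uniformly $C^{k,\beta}$, and so $\mathcal T\in C^{k+2,\beta}$. Induction completes the proof. ∎

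## Appendix III: Proof of Proposition 2

Let $\mathcal D$ be the set of $P=P_0+H$ for which $I+GH$ is invertible. On $\mathcal D$, put
$$\mathcal A_P=(I+GH)^{-1}\mathcal A,\qquad G_P=(I+GH)^{-1}G,\qquad\rho_x(P)=x^T\mathcal R(P)x.$$
Formula (2) can be recentered at any $P\in\mathcal D$ with the data $\mathcal A_P,G_P$. In particular, $\nabla\rho_x(P)=(\mathcal A_Px)(\mathcal A_Px)^T$.

For $v\in\mathbb R^n$, define $J:\mathbb R^r\to\mathbb M$ by $Jc=vc^T$, and let $K=J^*\mathcal A_P$. Then
$$\mathcal R(P+\tau vv^T)=\mathcal R(P)+\tau K^T(I+\tau J^*G_PJ)^{-1}K.$$
The point $P+\tau vv^T$ lies in $\mathcal D$ exactly when this inverse exists. At that point, $\mathcal A_P$ is replaced by $(I+\tau G_PJJ^*)^{-1}\mathcal A_P$, and $K$ by $(I+\tau J^*G_PJ)^{-1}K$. Two facts follow.

- (F1) If $(\mathcal A_Px)^Tv=0$, then $\rho_x$ and $\mathcal A_Px$ are constant along this line within $\mathcal D$.
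- (F2) If $v$ is good for $\mathcal A_P$, it remains good along the line within $\mathcal D$, and $\mathcal R$ is unbounded on approach to each point of the line outside $\mathcal D$.

Let $W$ be the connected component containing $P_0$ of the interior of $\{P\in\Omega\cap\mathcal D:\mathcal T(P)=\mathcal R(P)\}$.

*Step 1: no point of $\partial W\cap\Omega\cap\mathcal D$ has a good vector.* Suppose that one does. Choose $P_c\in W$ close to it, and take the largest open Euclidean ball in $W$ centered at $P_c$. Its boundary contains a point $P_1\notin W$. If $P_c$ is close enough, then $P_1\in\Omega\cap\mathcal D$, and generic vectors are good for $\mathcal A_{P_1}$ by Lemma 2(a).

Put $\nu=P_1-P_c$. We will find $x$ such that $t_{\tilde x}(\tilde P)=\rho_{\tilde x}(\tilde P)$ for all $(\tilde x,\tilde P)$ near $(x,P_1)$. Both sides are quadratic in $\tilde x$, so this gives the contradiction $P_1\in W$.

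First suppose that $\nu\not\preceq0$. Choose a good $v$ with $v^T\nu v>0$, scaled so that $P_1-vv^T$ lies in the ball. Let $x$ be a witness, so that $\mathcal A_{P_1}x$ has rank $r$ and is annihilated by $v^T$. For nearby $(\tilde x,\tilde P)$, there is $\tilde v$ near $v$ with $(\mathcal A_{\tilde P}\tilde x)^T\tilde v=0$. Then $P_-=\tilde P-\tilde v\tilde v^T\in W$. By (F1), the gradient of $t_{\tilde x}$ at $P_-$ annihilates $\tilde v$. Lemma 1(b) and (F1) give
$$t_{\tilde x}(\tilde P)=t_{\tilde x}(P_-)=\rho_{\tilde x}(P_-)=\rho_{\tilde x}(\tilde P).$$

Now suppose that $\nu\preceq0$. Choose a good $v$ with $v^T\nu v<0$, scaled so that $P_1+vv^T$ lies in the ball. Let $x$ be a witness and $Y=\mathcal A_{P_1}x$. Since $t_x=\rho_x$ on the closed ball, each supergradient $S$ of $t_x$ at $P_1$ satisfies $\langle S-YY^T,H\rangle\ge0$ whenever $\langle\nu,H\rangle<0$. Hence $S=YY^T-c\nu$ with $c\ge0$. If $c>0$, then $\ker S$ is contained in $\ker Y^T$ and omits $v$, so $\operatorname{rank}S>r$. Thus $YY^T$ is the only supergradient of rank at most $r$.

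For nearby $(\tilde x,\tilde P)$, the supergradient $\tilde S$ from Lemma 1(a) is therefore close to $YY^T$. It has rank $r$ and annihilates some $\tilde v$ near $v$. Then $P_+=\tilde P+\tilde v\tilde v^T\in W$. By Lemma 1(b), $\tilde S=\nabla\rho_{\tilde x}(P_+)$, so $(\mathcal A_{P_+}\tilde x)^T\tilde v=0$. Using (F1) again,
$$t_{\tilde x}(\tilde P)=t_{\tilde x}(P_+)=\rho_{\tilde x}(P_+)=\rho_{\tilde x}(\tilde P).$$

*Step 2: $W$ is dense.* Consider a segment in $\Omega$ that starts at $P\in W$ and has direction $\pm vv^T$, with $v$ good for $\mathcal A_P$. Suppose that it has a first point outside $W$. Before that point $\mathcal R=\mathcal T$ is bounded. By (F2), the point lies in $\mathcal D$ and has a good vector, contrary to Step 1. So the segment stays in $W$.

Good pairs $(P,v)$ are dense by (R2) and Lemma 2(a). By approximation, $\overline W\cap\Omega$ is closed under all moves $P\mapsto P\pm vv^T$ within $\Omega$. Rank-one matrices span $\mathbb S^n$, so finitely many such moves join any two points of the connected open set $\Omega$. Hence $\Omega\subseteq\overline W$. ∎
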